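\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Otil}{\tilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\er}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nxt}{next}

\begin{document}

\title{Fully Dynamic Effective Resistances in Unweighted Graphs\\
via Random Pairings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Durfee, Gao, Goranci and Peng showed how to answer $(1\pm\epsilon)$-approximate
effective resistance queries in an unweighted, undirected multi-graph with at
most $m$ edges, under edge insertions and deletions chosen by an oblivious
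adversary, in $\Otil(m^{4/5}\epsilon^{-4})$ expected amortized time per
operation. We give an elementary proof of their theorem. In the same model it
yields the bound $\Otil(m^{3/4}\epsilon^{-2})$, in the worst case for updates
and in expectation for queries.

The data structure replaces each edge by many arcs, and at each vertex it pairs
the entering arcs with the leaving arcs at random. An update only cuts and
splices the resulting cycles. The proof needs no spectral sparsifier, no fast
Laplacian solver, no bound on how quickly random walks spread, and no
rebuilding. Apart from textbook facts, it uses only the Golden--Thompson
inequality.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The effective resistance between two vertices is the least energy of a unit
flow between them. It connects graph algorithms with random walks and with
linear algebra, so it is a natural quantity to maintain in a changing graph.
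Durfee, Gao, Goranci and Peng~\cite{DGGP18} were the first to do so in general
unweighted graphs with update and query time sublinear in the number of edges
even when the graph is sparse. Their bound is $\Otil(m^{4/5}\epsilon^{-4})$
expected amortized time against an oblivious adversary.

The simplest earlier proof that we know is in their later paper~\cite{DGGP19},
which also lowers the exponent to $3/4$. It expands a Schur complement as a sum
over walks and samples that sum, using a matrix Chernoff bound. The walks are
truncated as the graph changes and are regenerated periodically. Three further
theorems make this efficient: the Barnes--Feige bound on the spread of a random
walk~\cite{BF96}, a fully dynamic spectral sparsifier~\cite{ADKKP16}, and a
nearly-linear time Laplacian solver~\cite{ST14}.

\paragraph*{Our result.}
We prove the following without any of these three theorems. It implies the main
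result (Theorem~1.1) of~\cite{DGGP18}.

\begin{theorem}
\label{thm:main}
Let $m$ and $\epsilon\in(0,1)$ be given. Let $G$ be an initially empty,
unweighted, undirected multi-graph that never has more than $m$ edges. There is
a randomized data structure with the following guarantees against an oblivious
adversary.
\begin{itemize}
\item \textsc{Insert}$(u,v)$ and \textsc{Delete}$(u,v)$, which add or remove one
edge, take $\Otil(m^{3/4}\epsilon^{-2})$ worst-case time.
\item \textsc{EffectiveResistance}$(s,t)$ takes $\Otil(m^{3/4}\epsilon^{-2})$
expected time. With high probability its answer is within a factor
$1\pm\epsilon$ of the current effective resistance between $s$ and $t$.
\end{itemize}
\end{theorem}

A nonempty initial graph is loaded by inserting its edges.

The main idea is to replace independent random walks by the cycles of a random
permutation of arcs. A permutation can be repaired by transpositions, each in
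logarithmic time however long its cycles are. The lengths of the walks therefore
drop out of the analysis, and we can reduce the graph to about $m^{1/4}$
vertices, where plain Gaussian elimination is fast enough.

There are two costs. The structure occupies $\Otil(m^{7/4}\epsilon^{-2})$ space,
a higher power of $m$ than in~\cite{DGGP18,DGGP19}. Also, the walks are
dependent, so we prove the concentration bound that we need instead of quoting
it.

With the sparsifier and the solver added back, the same construction takes
$\Otil(\sqrt m\,\epsilon^{-4})$ expected amortized time per operation, in the
same model and for graphs with $O(m)$ vertices. We prove this in
Section~\ref{sec:better}, which is not needed for Theorem~\ref{thm:main}.

\subsection{Related Works}

The closest works are~\cite{DGGP18,DGGP19}. From them we take the plan of
answering queries on a small graph whose edges are walks between random
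terminals. We also use their observation that a walk through many distinct
vertices is likely to meet a terminal.

\paragraph*{Dynamic Graph Algorithms.}
Chen et al.~\cite{CGHPS20} apply the method of~\cite{DGGP19} recursively and
obtain $n^{2/3+o(1)}\epsilon^{-O(1)}$ amortized time on weighted graphs with $n$
vertices. This is the best earlier fully dynamic bound that we know for general
graphs. Faster algorithms are known when edges are only
inserted~\cite{GKPZZ26}, and on expanders~\cite{PSYZ26}. We store cycles in
search trees in the manner of Euler-tour trees~\cite{HK99}, and our update rule
is one step of the Fisher--Yates shuffle~\cite{Knu97}.

\paragraph*{Vertex Sparsifiers.}
Our analysis follows Kyng and Sachdeva~\cite{KS16}, who eliminate vertices in
random order and treat the accumulated error as a matrix martingale. Cohen et
al.~\cite{CKKPPRS18} extend this to Eulerian directed graphs, using an unbiased,
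degree-preserving elimination step closely related to a random pairing. Both
algorithms are static. The property we exploit is that uniform pairings can be
chosen in advance, independently at each vertex, so that the elimination order
appears only in the proof. Bounding a trace exponential by the Golden--Thompson
inequality is the method of Ahlswede and Winter~\cite{AW02}; see
Oliveira~\cite{Oli09} for martingales. Random pairings of arcs also arise in the
study of loop ensembles~\cite{LeJ14} and in sampling Euler tours~\cite{Ana26}.

\paragraph*{Organization.}
Section~\ref{sec:prelim} lists the standard facts that we use.
Section~\ref{sec:overview} defines the data structure and derives
Theorem~\ref{thm:main} from two statements: a random pairing preserves
resistances, and it is cheap to maintain. These are proved in
Sections~\ref{sec:pairing} and~\ref{sec:dynamic}. Section~\ref{sec:better}
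contains the faster variant.

\section{Preliminaries}
\label{sec:prelim}

The current graph is $G=(V,E)$, with $n$ vertices and at most $m\ge2$ edges.
Self-loops do not affect resistances and are ignored. An \emph{oblivious}
adversary fixes the sequence of operations in advance. Arithmetic operations and
drawing a uniform integer take unit time.

Put $\ell=\lceil C\log(nm/\epsilon)\rceil$ for a large constant $C$. The
notation $\Otil$ hides powers of $\ell$. \emph{With high probability} means with
probability at least $1-(nm)^{-\gamma}$, where any constant $\gamma$ can be
obtained by increasing $C$. We write $\phi=(1\pm\delta)R$ for
$(1-\delta)R\le\phi\le(1+\delta)R$, allowing $\phi=R=\infty$. Lists are stored in
balanced search trees with subtree sizes. Splitting, concatenating, and drawing
a uniform element then take logarithmic worst-case time~\cite{Tar83}.

\paragraph*{Effective Resistance.}
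Let $\one_u$ be the indicator vector of $u$, let $\chi_{uv}=\one_u-\one_v$, and
let $L_G=\sum_{uv\in E}\chi_{uv}\chi_{uv}^T$ be the Laplacian. The effective
resistance $\er^G(s,t)$ is $\chi_{st}^TL_G^\dagger\chi_{st}$ if $s$ and $t$ are
connected, and $\infty$ otherwise.

\begin{fact}[see {\cite[Chapter 2]{LP16}}]
\label{fact:er}
Let $s\ne t$ and $R=\er^G(s,t)$.
\begin{enumerate}
\item[(a)] $1/R=\min\{x^TL_Gx: x_s=1,\ x_t=0\}$.
\item[(b)] $R$ is at most the distance between $s$ and $t$.
\item[(c)] If $R<\infty$, a random walk started at $s$ and stopped at $t$ has
expected length at most $2|E|R$. Its number of visits to $s$, counting the
start, is geometric with mean $\deg(s)R$.
\end{enumerate}
\end{fact}

Part (c) gives the folklore way to estimate a small resistance.

\begin{lemma}
\label{lem:walk}
Given the adjacency lists of a multi-graph with $M$ edges, vertices $s\neq t$,
and numbers $r>0$ and $\delta\in(0,1)$, one can compute a number $\phi$ in
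$\Otil((1+Mr)\delta^{-2})$ time with the following property. If $\er(s,t)\le r$,
then $\phi=(1\pm\delta)\er(s,t)$ with high probability.
\end{lemma}

\begin{proof}
Run $J=\lceil8/\delta^2\rceil$ walks from $s$ to $t$, and divide the average
number of visits to $s$ by $\deg(s)$. Give up if $s$ is isolated or if the walks
need more than $16JMr$ steps in total. Suppose $\er(s,t)\le r$. The variance of
a geometric variable is at most its squared mean, so by Chebyshev's inequality
the relative error exceeds $\delta$ with probability at most $1/8$. By Markov's
inequality we give up with probability at most $1/8$. Return the median of
$\ell$ independent trials, counting an abandoned trial as $\infty$.
\end{proof}

\paragraph*{Matrix Exponentials.}
We write $\preceq$ for the positive semidefinite order and $\|\cdot\|$ for the
Euclidean and operator norms. The Golden--Thompson
inequality~\cite{Gol65,Tho65} states that $\tr e^{A+B}\le\tr(e^Ae^B)$ for real
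symmetric $A$ and $B$. Hence, for a fixed symmetric $M$ and a random symmetric
$Y$,
\begin{equation}
\label{eq:GT}
\E\,e^Y\preceq\kappa I
\quad\Longrightarrow\quad
\E\tr e^{M+Y}\le\kappa\tr e^M .
\end{equation}

\section{Overview and Data Structure}
\label{sec:overview}

In~\cite{DGGP19}, keeping a $\beta$ fraction of the graph as terminals costs
about $\beta^{-3}$ amortized time per operation. Sublinear time then requires
more than $m^{2/3}$ terminals. A graph on that many vertices can still have $m$
edges, which is why a sparsifier and a solver are needed. The following
structure costs only about $\beta^{-1}$ per update, so it can afford far fewer
terminals.

\begin{definition}[Random pairing]
\label{def:pairing}
Let $\beta\in(0,1]$, $\delta\in(0,1/3]$ and
$\rho=\lceil240\,\ell^3\beta^{-1}\delta^{-2}\rceil$.
\begin{enumerate}
\item Replace each edge of $G$ by $\rho$ pairs of opposite arcs.
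\item At each vertex, independently, choose a uniformly random bijection from
the entering arcs to the leaving arcs. Together these form a permutation $\nxt$
of all arcs.
\item Independently of all other choices, put each vertex into the set $T$ of
\emph{terminals} with probability at least $\beta$.
\end{enumerate}
A \emph{trail} is a walk whose arcs are $e,\nxt(e),\dots,\nxt^k(e)$ for some arc
$e$ and some $k\ge0$. For $U\subseteq V$, a \emph{$U$-trail} is a trail with
both ends in $U$ and no interior vertex in $U$. The \emph{terminal graph} $H$ is
the unweighted, undirected multi-graph on $T$ with one edge $ab$ for each
$T$-trail from $a$ to $b\ne a$.
\end{definition}

Equivalently, the $U$-trails are the pieces obtained by cutting the cycles of
$\nxt$ at each visit to $U$, discarding cycles that miss $U$. Each arc with its
tail in $U$ begins exactly one $U$-trail, and each arc with its head in $U$ ends
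exactly one.

A trail resembles a random walk that draws arcs without replacement. The first
of our two statements says that this resemblance is close enough.

\begin{theorem}
\label{thm:pairing}
For a random pairing of any unweighted, undirected multi-graph $G=(V,E)$, with
probability at least $1-(2\rho|E|+6|V|^3)e^{-\ell}$,
\[
2\rho\,\er^H(s,t)=(1\pm3\delta)\,\er^G(s,t)\qquad\text{for all }s,t\in T.
\]
\end{theorem}

The second says that updates are cheap.

\begin{lemma}
\label{lem:dynamic}
A random pairing and its terminal graph $H$ can be maintained in $\Otil(\rho)$
worst-case time per edge insertion or deletion in $G$. Each update changes
$O(\rho)$ edges of $H$. After any fixed sequence of updates, the pairing has the
distribution of Definition~\ref{def:pairing} for the current graph.
\end{lemma}

We keep $H$ as adjacency lists of its non-isolated vertices, together with a
dictionary of edge multiplicities.

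The query vertices $s\ne t$ need not be terminals, and cutting all trails at a
vertex of high degree would be slow. Instead we keep two extra vertices $s',t'$,
which are always terminals and are normally isolated. Every other vertex is a
terminal with probability exactly $\beta$, decided when it first receives an
edge. To \emph{probe with strength $c$} is to insert $c$ parallel edges $ss'$
and $c$ parallel edges $tt'$. This takes $\Otil(c\rho)$ time. By the series law,
the resistance between $s'$ and $t'$ becomes $\er^G(s,t)+2/c$.

A probe therefore measures resistances of order at least $1/c$. If it finds that
the resistance is smaller, then the walks of Lemma~\ref{lem:walk} are
correspondingly short. Figure~\ref{fig:query} uses this observation twice.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
Let $\delta=\epsilon/25$. Maintain $G$ and two independent random pairings, with
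$\beta_1=m^{-3/4}$ and $\beta_2=m^{-1/4}$. Let $c_1=1$ and
$c_2=\lceil m^{1/4}\rceil$.

\medskip
\textsc{EffectiveResistance}$(s,t)$, for $s\ne t$:
\begin{enumerate}
\item Probe the first pairing with strength $c_1$. Compute
$\phi_1=2\rho_1\er^{H_1}(s',t')$ by Gaussian elimination on the non-isolated
vertices of $H_1$. If $\phi_1\ge4/c_1$, return $\phi_1-2/c_1$.
\item Probe the second pairing with strength $c_2$. Compute an estimate $\phi_2$
of $2\rho_2\er^{H_2}(s',t')$ by applying Lemma~\ref{lem:walk} to $H_2$ with
$r=3/\rho_2$. If $\phi_2\ge4/c_2$, return $\phi_2-2/c_2$.
\item Return the estimate of $\er^G(s,t)$ given by Lemma~\ref{lem:walk} on $G$
with $r=3/c_2$.
\end{enumerate}
Before returning, undo every change made by the probes.
\end{minipage}}
\caption{The data structure and its query procedure.}
\label{fig:query}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:dynamic}, an update takes
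$\Otil(\rho_1+\rho_2)=\Otil(m^{3/4}\epsilon^{-2})$ time.

We next check the answers. Let $R=\er^G(s,t)$. Earlier queries leave no trace
and the adversary is oblivious, so Theorem~\ref{thm:pairing} applies to each
probed graph. With high probability, every use of that theorem and of
Lemma~\ref{lem:walk} in the query succeeds, and we assume this.

After a probe of strength $c$, a $(1\pm\delta)$-estimate $\phi$ of
$2\rho\,\er^H(s',t')$ satisfies $\phi=(1\pm5\delta)(R+2/c)$, where
$5\delta\le1/5$. It follows that
\begin{equation}
\label{eq:test}
\phi\ge4/c\ \Longrightarrow\ \phi-2/c=(1\pm\epsilon)R,
\qquad\qquad
\phi<4/c\ \Longrightarrow\ R<3/c.
\end{equation}
Indeed, in the first case $R\ge4/(3c)$, so the error is at most
$5\delta\cdot\frac52R\le\epsilon R$. In the second case $R+2/c<5/c$.

Thus an answer returned in Step~1 is correct; this includes the case $R=\infty$.
If Step~2 is reached, then $R<3$, and so
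$\er^{H_2}(s',t')\le5(1+3\delta)/(2\rho_2)\le3/\rho_2$. Hence
Lemma~\ref{lem:walk} applies, and an answer returned in Step~2 is correct. If
Step~3 is reached, then $R<3/c_2$, and Lemma~\ref{lem:walk} applies again.

Finally we bound the query time. The probes cost
$\Otil(c_1\rho_1+c_2\rho_2)=\Otil(m^{3/4}\epsilon^{-2})$. The number of
non-isolated vertices of $G$ that are terminals of the first pairing is binomial
with mean at most $2\beta_1m=2m^{1/4}$. Its third moment is $O(m^{3/4})$, so
Gaussian elimination takes $\Otil(m^{3/4})$ expected time.\footnote{Floating
point numbers with $O(\ell)$ bits suffice. Eliminating $v$ adds
$w_{av}w_{vb}/\sum_xw_{vx}$ to the conductance $w_{ab}$, with no subtraction. So
rounding causes only a tiny relative change in each conductance, and by
Fact~\ref{fact:er}(a), which also holds with weights, in each resistance.}
The graph $H_2$ has at most one edge for each arc that leaves a terminal, so
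\begin{equation}
\label{eq:size}
\E\,|E(H_2)|\le\rho_2(2\beta_2m+4c_2).
\end{equation}
The walks in Step~2 therefore take $\Otil((\beta_2m+c_2)\epsilon^{-2})$ expected
time. Step~3 takes $\Otil((m/c_2)\epsilon^{-2})$ time. Both bounds are
$\Otil(m^{3/4}\epsilon^{-2})$.
\end{proof}

\paragraph*{Future directions.}
Two restrictions remain. An edge of large weight would need proportionally many
arcs, and an adaptive adversary could learn about the pairing from the answers.
We do not know whether the method can overcome either one.

\section{Properties of Random Pairings}
\label{sec:pairing}

We now prove Theorem~\ref{thm:pairing}, writing $n=|V|$. We will reveal the
bijections one vertex at a time. On average, each of them performs one step of
Gaussian elimination, and we show that the deviations from the average have a
small sum.

The randomness of $T$ is used only in the following lemma. Let
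$\lambda=\lceil\ell/\beta\rceil\le2\ell/\beta$. Call a trail \emph{long} if no
interior vertex is a terminal and its ends are at distance more than $\lambda$
in $G$.

\begin{lemma}
\label{lem:short}
The probability that a long trail exists is at most $2\rho|E|e^{-\ell}$.
\end{lemma}

\begin{proof}
A long trail has at least $\lambda$ distinct interior vertices. Fix $\nxt$ and
an arc $e$. If a long trail begins with $e$, then the first $\lambda$ distinct
vertices among the heads of $e,\nxt(e),\dots$ all lie outside $T$. This has
probability at most $(1-\beta)^\lambda\le e^{-\ell}$. There are $2\rho|E|$
choices of $e$.
\end{proof}

The next lemma controls the deviation at a single vertex.

\begin{lemma}
\label{lem:one}
Let $\theta\ge1$ and $\alpha=1/(20\theta^2)$. Let $p_1,\dots,p_d$ and
$q_1,\dots,q_d$ be vectors of squared norm at most $\alpha$, with averages
$\bar p$ and $\bar q$. For a uniformly random permutation $\pi$, put
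\[
X=\sum_k(p_k-\bar p)(q_{\pi(k)}-\bar q)^T,
\qquad
A=\sum_k\bigl(p_kp_k^T+q_kq_k^T\bigr).
\]
Then $\E\tr e^{M+\theta(X+X^T)}\le\tr e^{M+A}$ for every symmetric matrix $M$.
\end{lemma}

\begin{proof}
We use induction on $d$. If $d\le1$, then $X=0$, and the claim follows from
\eqref{eq:GT} because $e^{-A}\preceq I$.

For $d\ge2$, reveal a uniformly random index $k$ together with $j=\pi(k)$. Then
$k$ and $j$ are independent and uniform, and given both, the rest of $\pi$ is a
uniform bijection. Write $p=p_k-\bar p$ and $q=q_j-\bar q$. Define $X'$ like $X$
from the other $d-1$ pairs, using their own averages $\bar p-p/(d-1)$ and
$\bar q-q/(d-1)$. Expanding gives $X=X'+\frac d{d-1}pq^T$. Put
\[
D=\tfrac{\theta d}{d-1}\,(pq^T+qp^T),
\qquad
Q=p_kp_k^T+q_jq_j^T .
\]
The induction hypothesis, applied with $M+D$ in place of $M$, gives
\[
\E\tr e^{M+\theta(X+X^T)}\le\E_{k,j}\tr e^{(M+A)+(D-Q)} .
\]
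By \eqref{eq:GT}, it suffices to show that $\E\,e^{D-Q}\preceq I$.

The vectors $p$ and $q$ are independent with mean zero, so $\E D=0$. We have
$(B+B^T)^2\preceq2(BB^T+B^TB)$ for every square matrix $B$, and centering does
not increase second moments. Hence
\[
\E D^2\preceq8\theta^2\bigl(\E\|q\|^2\;\E\,pp^T+\E\|p\|^2\;\E\,qq^T\bigr)
\preceq8\theta^2\alpha\,\E Q .
\]
Also $Q^2\preceq2\alpha Q$ and $\|D-Q\|\le16\theta\alpha+2\alpha\le1$. Since
$e^y\le1+y+y^2$ for $|y|\le1$, and $(D-Q)^2\preceq2D^2+2Q^2$, we get
\[
\E\,e^{D-Q}\preceq I-(1-16\theta^2\alpha-4\alpha)\,\E Q\preceq I.\qedhere
\]
\end{proof}

\paragraph*{Revealing the pairing.}
Fix $T$. List the other vertices as $v_1,\dots,v_f$ in a uniformly random order,
independent of $\nxt$. Step $i$ reveals $v_i$ and the bijection at $v_i$. The
first $i$ steps determine the $U_i$-trails, where
$U_i=V\setminus\{v_1,\dots,v_i\}$. Record these trails in the $n\times n$ matrix
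\[
L_i=\sum_{U_i\text{-trails }a\to b}\one_a(\one_a-\one_b)^T ,
\]
which need not be symmetric. Each vertex begins as many $U_i$-trails as it ends,
so
\begin{equation}
\label{eq:energy}
x^TL_ix=\frac12\sum_{U_i\text{-trails }a\to b}(x_a-x_b)^2 .
\end{equation}
At the start, $L_0$ equals $L:=\rho L_G$. At the end,
$x^TL_fx=\frac12x^TL_Hx$, where $L_H$ is padded with zeros outside $T$.

Consider step $i$, and write $v=v_i$. Set aside the $U_{i-1}$-trails from $v$ to
itself, which contribute nothing to $L_{i-1}$. Of the others, some number $d$
arrive at $v$, from vertices $a_1,\dots,a_d$, and equally many depart, to
vertices $b_1,\dots,b_d$. The bijection at $v$ continues the $k$th arriving
trail, possibly through some of those set aside, into the $\pi(k)$th departing
trail. Given the past and $v$, the permutation $\pi$ is uniform, because
permuting the departing trails preserves the distribution of the bijection.

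Let $u_k=\chi_{a_kv}$ and $w_k=\chi_{b_kv}$, with averages $\bar u$ and
$\bar w$. Joining $a_k\to v$ and $v\to b_j$ into one trail changes the matrix by
$-u_kw_j^T$. Therefore
\[
L_i=L_{i-1}-d\,\bar u\bar w^T-X_i,
\qquad\text{where}\quad
X_i=\sum_k(u_k-\bar u)(w_{\pi(k)}-\bar w)^T .
\]
If $d=0$, take $\bar u=\bar w=0$. The rank-one term is an exact elimination
step, and $X_i$ is the deviation. Let $Z_i=X_1+\dots+X_i$. Marking the
quantities of step $j$ with a superscript, we have
\begin{equation}
\label{eq:sum}
L_i=L-Z_i-\sum_{j\le i}d^{(j)}\,\bar u^{(j)}(\bar w^{(j)})^T .
\end{equation}

Let $N$ be the positive semidefinite square root of $(6L)^\dagger$. Call time
$i$ \emph{accurate} if $\|NZ_iN\|\le\delta/6$.

\begin{lemma}
\label{lem:accurate}
If time $i$ is accurate, then for every $x\in\mathbb R^V$ there is a
$y\in\mathbb R^V$ that agrees with $x$ on $U_i$ and satisfies
\[
(1-\delta)\,y^TLy\;\le\;x^TL_ix\;\le\;\frac{(1+\delta)^2}{1-\delta}\,x^TLx .
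\]
\end{lemma}

\begin{proof}
Write $\|x\|_L=\sqrt{x^TLx}$. The ends of a trail are connected in $G$, so the
rows and columns of $Z_i$ lie in the range of $L$. Accuracy therefore gives
$|z^TZ_iz'|\le\delta\|z\|_L\|z'\|_L$ for all $z,z'$.

Start from $y=x$. For $j=i,i-1,\dots,1$ with $d^{(j)}>0$, replace $y_{v_j}$ by
the average of $y$ over the vertices $b_k$ of step $j$. These vertices lie in
$U_j$, so their values do not change afterwards. Thus $(\bar w^{(j)})^Ty=0$ for
all $j\le i$, and \eqref{eq:sum} gives $L_iy=(L-Z_i)y$. The matrix $L_i$
vanishes outside $U_i\times U_i$, so
\begin{align*}
x^TL_ix&=y^TL_iy=y^T(L-Z_i)y\ge(1-\delta)\|y\|_L^2,\\
x^TL_ix&=x^TL_iy=x^T(L-Z_i)y\le(1+\delta)\|x\|_L\|y\|_L .
\end{align*}
The first line is the lower bound. The two lines together give
$\|y\|_L\le\frac{1+\delta}{1-\delta}\|x\|_L$, and substituting this into the
second gives the upper bound.
\end{proof}

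\begin{proof}[Proof of Theorem~\ref{thm:pairing}]
Suppose first that time $f$ is accurate, and let $s,t\in T$ be distinct. By
Lemma~\ref{lem:accurate} and Fact~\ref{fact:er}(a),
\[
(1-\delta)\,\frac{\rho}{\er^G(s,t)}
\;\le\;\frac1{2\er^H(s,t)}
\;\le\;\frac{(1+\delta)^2}{1-\delta}\,\frac{\rho}{\er^G(s,t)} .
\]
This gives the claim, since $1/(1-\delta)\le1+3\delta$ and
$(1-\delta)/(1+\delta)^2\ge1-3\delta$.

It remains to bound the probability that time $f$ is not accurate. Let
$\theta=6\ell/\delta$, and define
\[
M_i=\theta\begin{pmatrix}0&NZ_iN\\NZ_i^TN&0\end{pmatrix},
\qquad
\Phi_i=\tr e^{M_i}.
\]
Then $\Phi_0=2n$. The largest eigenvalue of $M_i$ is $\theta\|NZ_iN\|$, so
$\Phi_i>e^\ell$ whenever time $i$ is not accurate. Let $\tau$ be the first time
$i$ that is not accurate or at which some $U_i$-trail is long. If there is no
such time, let $\tau=f$.

Condition on a history of the first $i$ steps with $i<\tau$. For each of the
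$f-i$ candidates $v$ for $v_{i+1}$, take its vectors $u_k,w_k$ and form
$p_k=(Nu_k,0)$ and $q_k=(0,Nw_k)$ in $\mathbb R^{2n}$. Let $A_v$ be the matrix
$A$ of Lemma~\ref{lem:one} for these vectors. If $v$ is chosen, then
$M_{i+1}-M_i$ is exactly the matrix $\theta(X+X^T)$ of that lemma. We need two
bounds.
\begin{itemize}
\item No $U_i$-trail is long. By Fact~\ref{fact:er}(b), every $p_k$ and $q_k$
therefore has squared norm at most $\lambda/(6\rho)\le1/(20\theta^2)$.
\item Time $i$ is accurate, and $(1+\delta)^2/(1-\delta)\le3$. By
\eqref{eq:energy} and Lemma~\ref{lem:accurate}, the sum of $\chi_{ab}\chi_{ab}^T$
over all $U_i$-trails $a\to b$ is $\preceq6L$. Each trail arrives at one vertex
and departs from one vertex, so $\sum_vA_v\preceq I$.
\end{itemize}
Since $e^y\le1+2y$ on $[0,1]$, the second bound gives
$\E_v\,e^{A_v}\preceq(1+\frac2{f-i})I$. The first lets us apply
Lemma~\ref{lem:one}. Together with \eqref{eq:GT}, this yields
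\[
\E\,\Phi_{i+1}\le\E_v\tr e^{M_i+A_v}\le\Bigl(1+\frac2{f-i}\Bigr)\Phi_i .
\]
The stopped sequence $\Phi_{\min(i,\tau)}$ obeys the same growth bound for every
history. Hence
\[
\E\,\Phi_\tau\le2n\prod_{j=1}^f\frac{j+2}{j}=n(f+1)(f+2)\le6n^3 .
\]
By Markov's inequality, $\Phi_\tau>e^\ell$ has probability at most
$6n^3e^{-\ell}$. This holds for each fixed $T$, and so also for random $T$. If
$\Phi_\tau\le e^\ell$ and there is no long trail, then $\tau=f$ and time $f$ is
accurate. A union bound with Lemma~\ref{lem:short} completes the proof.
\end{proof}

\section{Dynamic Random Pairings}
\label{sec:dynamic}

It remains to prove Lemma~\ref{lem:dynamic}. Write $\bar e$ for the arc opposite
to $e$ in its pair. For arcs $g,g'$ with the same head, let
\textsc{Swap}$(g,g')$ exchange the values $\nxt(g)$ and $\nxt(g')$. To insert or
delete an edge, apply the corresponding routine of Figure~\ref{fig:update} to
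each of its $\rho$ pairs of arcs.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\textsc{InsertPair}$(e,\bar e)$:
\begin{enumerate}
\item Add the two arcs as a cycle, with $\nxt(e)=\bar e$ and $\nxt(\bar e)=e$.
\item For each $g\in\{e,\bar e\}$, choose $g'$ uniformly among the arcs with the
same head as $g$, including $g$ itself, and call \textsc{Swap}$(g,g')$.
\end{enumerate}
\textsc{DeletePair}$(e,\bar e)$:
\begin{enumerate}
\item For each $g\in\{e,\bar e\}$, call \textsc{Swap}$(g,\nxt^{-1}(\bar g))$.
\item The two arcs now form a cycle. Remove it.
\end{enumerate}
\end{minipage}}
\caption{Updating a random pairing.}
\label{fig:update}
\end{figure}

\begin{proof}[Proof of Lemma~\ref{lem:dynamic}]
We first check the distribution. Consider the head of $g$, and suppose that $d$
other arcs enter it. Insertion maps an old bijection at this vertex and a choice
of $g'$ to a new bijection. This map is injective: $g'$ is recovered as
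$\nxt^{-1}(\bar g)$, and deletion then recovers the old bijection. Its domain
and codomain both have $(d+1)!$ elements, so it is bijective, and deletion is
exactly $(d+1)$-to-one. Both routines therefore preserve uniformity. They treat
the two endpoints separately and never consult $T$, so they also preserve
independence.

For the running time, store each cycle of $\nxt$ as a sequence in a balanced
search tree. In each subtree, keep the number of arcs whose head is a terminal.
A swap splits one cycle in two or merges two into one, which takes $O(1)$ splits
and concatenations. The counts let us find the nearest visits to $T$ before and
after a given arc on its cycle. So in $\Otil(1)$ time we can find the ends of
the $T$-trail containing that arc, or learn that there is none.

A $T$-trail containing neither $g$ nor $g'$ is unaffected by
\textsc{Swap}$(g,g')$. To update $H$, we remove the edges of the at most two
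$T$-trails containing these arcs, perform the swap, and add the edges of the at
most two $T$-trails that contain them now. Adding or removing a cycle of two
arcs changes at most two edges of $H$. An edge update consists of $O(\rho)$ such
operations.
\end{proof}

\section{Better Guarantees Using a Sparsifier and a Solver}
\label{sec:better}

The proof of Theorem~\ref{thm:main} is now complete. We finish by showing what
two of the tools used in~\cite{DGGP18} add to it. For graphs with $k$ vertices
and polynomially bounded weights, they give the following, with failure
probability at most $k^{-\gamma}$ for any desired constant $\gamma$.
\begin{itemize}
\item Against an oblivious adversary, one can maintain a graph with
$\Otil(k\eta^{-2})$ edges whose Laplacian quadratic form is within a factor
$1\pm\eta$ of that of the input graph, in $\Otil(\eta^{-2})$ expected amortized
time per edge update~\cite[Theorem 4.1]{ADKKP16}.
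\item In a graph with $M$ edges, one effective resistance can be computed within
a factor $1\pm\eta$ in $\Otil((M+k)\log(1/\eta))$ expected
time~\cite{ST14,KS16}.
\end{itemize}

\begin{theorem}
\label{thm:sqrt}
In the setting of Theorem~\ref{thm:main}, suppose also that $n=O(m)$. Then
updates and queries can be supported in $\Otil(\sqrt m\,\epsilon^{-4})$ expected
amortized time against an oblivious adversary, and each answer is a
$(1\pm\epsilon)$-approximation with high probability.
\end{theorem}

\begin{proof}
If $\epsilon<1/m$, run the solver on $G$ at each query. Otherwise let
$\delta=\epsilon/25$ and $h=\lceil\frac12\log_2m\rceil$. For $i=0,\dots,h$,
maintain an independent pairing with $\beta_i=2^{i-h}$, and let $c_i=2^i$. Then
$c_i\rho_i=\Otil(\sqrt m\,\epsilon^{-2})$, which bounds the cost of updating
pairing $i$ and of probing it with strength $c_i$.

Also maintain a sparsifier of $H_0$ with $\eta=\delta/10$, treating
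multiplicities as weights. Pad $H_0$ with $2^h$ isolated vertices, so that the
weights are polynomially bounded and the failure probabilities are polynomially
small in $m$. It still has $O(\sqrt m)$ vertices in expectation. Each operation,
including a query, changes $O(\rho_0)$ edges of $H_0$, and these changes do not
depend on the random bits of the sparsifier. The sparsifier therefore costs
$\Otil(\sqrt m\,\epsilon^{-4})$ expected amortized time per operation.

A query probes the pairings $i=0,1,\dots,h$ in turn and obtains estimates
$\phi_i$ of $2\rho_i\er^{H_i}(s',t')$. It returns $\phi_i-2/c_i$ as soon as
$\phi_i\ge4/c_i$, and undoes its probes as before. For $i=0$, run the solver on
the sparsifier. This gives a $(1\pm\delta)$-estimate in
$\Otil(\sqrt m\,\epsilon^{-2})$ expected time.

If stage $i\ge1$ is reached, then $\er^G(s,t)<6/c_i$ by \eqref{eq:test}, and so
$\er^{H_i}(s',t')\le5/(c_i\rho_i)$. Apply Lemma~\ref{lem:walk} to $H_i$ with
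this value of $r$. Counting edges as in \eqref{eq:size}, the expected time is
\[
\Otil\bigl((1+\beta_im/c_i)\,\epsilon^{-2}\bigr)=\Otil(\sqrt m\,\epsilon^{-2}).
\]
By \eqref{eq:test}, an answer returned at any stage is correct with high
probability. If no stage returns, then $\er^G(s,t)<3/\sqrt m$, and
Lemma~\ref{lem:walk} applied to $G$ gives the answer within the same time bound.
\end{proof}

\begin{thebibliography}{DGGP19}

\bibitem[ADK$^+$16]{ADKKP16}
I.~Abraham, D.~Durfee, I.~Koutis, S.~Krinninger, and R.~Peng.
On fully dynamic graph sparsifiers.
In \emph{FOCS}, 2016. arXiv:1604.02094.

\bibitem[Ana26]{Ana26}
N.~Anari.
Sampling directed Eulerian tours in $\widetilde O(m^{3/2})$ time.
arXiv:2605.29566, 2026.

\bibitem[AW02]{AW02}
R.~Ahlswede and A.~Winter.
Strong converse for identification via quantum channels.
\emph{IEEE Transactions on Information Theory}, 48(3), 2002.

\bibitem[BF96]{BF96}
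G.~Barnes and U.~Feige.
Short random walks on graphs.
\emph{SIAM Journal on Discrete Mathematics}, 9(1), 1996.

\bibitem[CGH$^+$20]{CGHPS20}
L.~Chen, G.~Goranci, M.~Henzinger, R.~Peng, and T.~Saranurak.
Fast dynamic cuts, distances and effective resistances via vertex sparsifiers.
In \emph{FOCS}, 2020. arXiv:2005.02368.

\bibitem[CKK$^+$18]{CKKPPRS18}
M.~B. Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~B. Rao, and A.~Sidford.
Solving directed Laplacian systems in nearly-linear time through sparse LU
factorizations.
In \emph{FOCS}, 2018. arXiv:1811.10722.

\bibitem[DGGP18]{DGGP18}
D.~Durfee, Y.~Gao, G.~Goranci, and R.~Peng.
Fully dynamic effective resistances.
arXiv:1804.04038, 2018.

\bibitem[DGGP19]{DGGP19}
D.~Durfee, Y.~Gao, G.~Goranci, and R.~Peng.
Fully dynamic spectral vertex sparsifiers and applications.
In \emph{STOC}, 2019. arXiv:1906.10530.

\bibitem[GKP$^+$26]{GKPZZ26}
G.~Goranci, R.~Kyng, M.~Probst Gutenberg, Y.~Zhao, and G.~Z\"ocklein.
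Incremental all-pairs effective resistance in almost-linear time.
arXiv:2612.24247, 2026.

\bibitem[Gol65]{Gol65}
S.~Golden.
Lower bounds for the Helmholtz function.
\emph{Physical Review}, 137, 1965.

\bibitem[HK99]{HK99}
M.~R. Henzinger and V.~King.
Randomized fully dynamic graph algorithms with polylogarithmic time per
operation.
\emph{Journal of the ACM}, 46(4), 1999.

\bibitem[Knu97]{Knu97}
D.~E. Knuth.
\emph{The Art of Computer Programming}, volume~2, Section~3.4.2.
Addison-Wesley, third edition, 1997.

\bibitem[KS16]{KS16}
R.~Kyng and S.~Sachdeva.
Approximate Gaussian elimination for Laplacians: fast, sparse, and simple.
In \emph{FOCS}, 2016.

\bibitem[LeJ14]{LeJ14}
Y.~Le Jan.
Markov loops, free field and Eulerian networks.
arXiv:1405.2879, 2014.

\bibitem[LP16]{LP16}
R.~Lyons and Y.~Peres.
\emph{Probability on Trees and Networks}.
Cambridge University Press, 2016.

\bibitem[Oli09]{Oli09}
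R.~I. Oliveira.
Concentration of the adjacency matrix and of the Laplacian in random graphs with
independent edges.
arXiv:0911.0600, 2009.

\bibitem[PSYZ26]{PSYZ26}
R.~Peng, S.~Sachdeva, J.~Yang, and Y.~Zhao.
Fully dynamic random-walk quantities on undirected expanders and
$\kappa$-uniform directed graphs.
arXiv:2610.17712, 2026.

\bibitem[ST14]{ST14}
D.~A. Spielman and S.-H. Teng.
Nearly linear time algorithms for preconditioning and solving symmetric,
diagonally dominant linear systems.
\emph{SIAM Journal on Matrix Analysis and Applications}, 35(3), 2014.

\bibitem[Tar83]{Tar83}
R.~E. Tarjan.
\emph{Data Structures and Network Algorithms}.
SIAM, 1983.

\bibitem[Tho65]{Tho65}
C.~J. Thompson.
Inequality with applications in statistical mechanics.
\emph{Journal of Mathematical Physics}, 6, 1965.

\end{thebibliography}

\end{document}
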